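# Precise Asymptotic Analysis of Empirical Risk Minimization over All Layers of a Deep Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the global minimizers of the regularized empirical risk of an $L$-layer network in which every layer is optimized. The sample size, input dimension and widths grow proportionally, and the hidden weights are penalized by their distance to a random initialization. First, we prove a universality theorem for every Lipschitz loss and every regularization strength. Up to any fixed accuracy, the network is equivalent to a deep linear Gaussian model whose weights and noise are both optimized, and which keeps a bounded number of nonlinear neurons. Second, we identify a region in which no nonlinear neuron is needed. There we obtain exact expressions for the optimal value and the generalization error, using the convex Gaussian min-max theorem and a random Riccati recursion. Third, we show that the nonlinear neurons cannot be dropped in general. With enough data the global minimizer beats every linear predictor, and it can start to do so through a jump of the generalization error.

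## 1 Introduction

Random feature (RF) models [1] are studied because they are solvable proxies for neural networks. Bosch, Panahi and Hassibi [2] analyzed the deep RF (DRF) model in the proportional regime. They replaced each layer by a linear map plus Gaussian noise and solved the resulting problem with the convex Gaussian min-max theorem (CGMT). In that model only the output layer is trained. In this paper we minimize the empirical risk over the hidden layers as well. The problem is then nonconvex and has order $n^2$ variables for $n$ samples.

Our first result is a universality theorem for this problem. The surrogate of [2] needs two changes besides freeing its weights. The noise attached to each training sample becomes an optimization variable, with an explicit quadratic price. In addition, a bounded number of neurons keep their activation function. The theorem concerns all networks with bounded penalty, so it needs no convexity and refers to no training algorithm.

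We then determine when the second change matters. If the hidden layers are penalized strongly enough, or the network is wide enough in the usual parametrization, the surrogate can be taken fully linear and we solve it exactly. If the penalty is weak and the data are plentiful, the global minimizer *condenses*: a few neurons acquire an influence of order one on the output, and ordinary Gaussian equivalence is false. We do not obtain a scalar formula in the condensed phase, and we do not locate the phase boundary exactly.

## 2 Related Works

Gaussian equivalence for one random layer was established in [3, 4, 5]. Montanari and Saeed [6] extended it to nonconvex objectives that depend on finitely many delocalized projections of fixed features. We use their idea of approximating a free energy increment by polynomials. For deep random layers, see [2, 7, 8, 9]. The features are frozen in all of these works.

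Linearizing a network around its initialization gives the neural tangent model. Its kernel acts as a linear kernel plus a self-induced ridge [7, 10, 11], and the constants $\kappa_l$ below are layerwise versions of that ridge. We need this property uniformly over readouts and weights that depend on the data.

Rigorous results on trained hidden layers cover a few large gradient steps in two-layer networks [12, 13, 14], invariance of bulk spectra [15], gradient descent at bounded width [16], and global minimizers of two-layer quadratic networks [17]. The conditional Gaussian equivalence of [13] keeps finitely many input directions nonlinear. Ours keeps finitely many neurons nonlinear.

For Bayesian networks of proportional width, effective linear descriptions were proposed in [18, 19, 20], and a reduction was proved in the Bayes-optimal setting in [21]. The statistical mechanics analysis [22] predicts that finitely many hidden units of a Bayesian network condense through first-order transitions. We borrow the word from there.

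Our CGMT computation follows [23, 24, 25]. Spectra of random Lyapunov and Riccati recursions are studied in [26]. We know of no published universality theorem or exact formula for the global minimizer over all layers of a deep nonlinear network in this regime.

### 2.1 Paper Outline

Section 3 gives the model and the assumptions. Section 4 introduces the surrogate and states universality. Section 5 gives the exact asymptotics and the condensation result. The appendices contain the proofs.

## 3 Setup and Assumptions

### 3.1 Network Model and Preliminaries

For $W_l\in\mathbb R^{p_l\times p_{l-1}}$ and $\theta\in\mathbb R^{p_L}$, the network is

$$x^{(0)}=x,\qquad h^{(l)}=W_lx^{(l-1)},\qquad x^{(l)}=\sigma(h^{(l)}),\qquad f(x)=\theta^Tx^{(L)}.$$

Given samples $(x_i,y_i)_{i\le n}$, its errors are

$$\mathcal E_{train}=\frac1n\sum_i\ell(f(x_i),y_i),\qquad \mathcal E_{gen}=\mathbb E\,\ell(f(x),y),$$

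where $(x,y)$ is a fresh sample. Write $W=W^0+\Delta$, where $W^0$ is the initialization. For $\lambda,\eta_1,\dots,\eta_L>0$ we study

$$P=\min_{\theta,W}\ \mathcal E_{train}+R,\qquad R=\frac\lambda2\|\theta\|^2+\sum_{l=1}^L\frac{\|\Delta_l\|_F^2}{2\eta_l}.\tag{1}$$

Letting $\eta_l\to0$ freezes the hidden layers and gives the DRF problem.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. "W.h.p." means with probability tending to one.

Let $g\sim\mathcal N(0,1)$ and $\alpha_0=\omega_0=1$. For $l\ge1$ define

$$\alpha_l^2=\mathbb E\sigma(\alpha_{l-1}g)^2,\quad \rho_l=\mathbb E\sigma'(\alpha_{l-1}g),\quad \omega_l^2=\alpha_l^2-\rho_l^2\alpha_{l-1}^2,\quad \nu_l=\operatorname{Var}\sigma'(\alpha_{l-1}g).$$

The constants $\rho_l,\omega_l$ are $\rho_{1,l},\rho_{2,l}$ in [2].

### 3.2 Assumptions

- **A1.** The loss $\ell\ge0$ is continuous and 1-Lipschitz in its first argument, and $\mathbb E\ell(0,y)^2<\infty$.
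- **A2.** The activation $\sigma$ is odd, nonlinear and $C^2$, with $\sigma'$ and $\sigma''$ bounded. Every $\rho_l$ is nonzero.
- **A3.** $L,\lambda,\eta_l$ are fixed, and $p_l/n\to\phi_l\in(0,\infty)$ for $0\le l\le L$.
- **A4.** The entries of $W^0_l$ are $\mathcal N(0,1/p_{l-1})$, independent of each other and of the data.
- **A5.** The samples are i.i.d. with $x\sim\mathcal N(0,I_{p_0})$. The real label $y$ is drawn from a fixed conditional law given $s=\theta_*^Tx$, where $\theta_*$ is a deterministic unit vector.

**Remark 1.** A1 covers the logistic, hinge, absolute and Huber losses, as well as nonconvex ones. It excludes the square loss. A2 holds for $\tanh$ and the error function.

## 4 Universality

Define the *nonlinear residuals*

$$z^{(l)}(x;W)=\sigma(h^{(l)})-\rho_lh^{(l)},\qquad z^{(0)}=x.$$

The identity $x^{(l)}=\rho_lW_lx^{(l-1)}+z^{(l)}$ is exact. In a DRF model the residuals act as Gaussian noise. In (1) they move with $W$, so we first find the cost of moving them. It is governed by

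$$\kappa_l=\nu_l\Theta_l,\qquad \Theta_1=\eta_1\phi_0,\qquad \Theta_l=\eta_l\phi_{l-1}\alpha_{l-1}^2+(\rho_{l-1}^2+\nu_{l-1})\Theta_{l-1}.\tag{2}$$

### 4.1 The Cost of Moving the Residuals

Take $N=Mn$ standard Gaussian inputs, with $M$ fixed. Let $X_l(W)$ and $Z_l(W)$ have columns $x_i^{(l)}/\sqrt n$ and $z_i^{(l)}/\sqrt n$. For $Q=(Q_1,\dots,Q_L)$ with $Q_l\in\mathbb R^{p_l\times N}$, set

$$\mathcal Z_Q(W)=\sum_l\langle Q_l,Z_l(W)\rangle,\qquad \Phi_l(Q)=\nabla_{W_l}\mathcal Z_Q(W^0).$$

Let $\mathcal Q(m,\Lambda,\delta)$ be the set of $Q$ for which every $Q_l$ has rank at most $m$, columns of norm at most $\Lambda/\sqrt n$, and $\|Q_l\|_{\max}\le\delta/\sqrt n$.

**Theorem 1.** *Assume A2–A4. For all $M,m,\Lambda,\epsilon$ there is $\delta>0$ such that w.h.p. the following hold for all $Q\in\mathcal Q(m,\Lambda,\delta)$ and all $\|\Delta\|_F\le\Lambda$.*

1. $\big|\sum_l\eta_l\|\Phi_l(Q)\|_F^2-\sum_l\kappa_l\|Q_l\|_F^2\big|\le\epsilon$.
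2. $\max_l\|\Phi_l(Q)\|\le\epsilon$.
3. $\big|\mathcal Z_Q(W^0+\Delta)-\mathcal Z_Q(W^0)-\langle\Phi(Q),\Delta\rangle\big|\le\epsilon$.

Thus the weight directions that move the residuals form an almost isometric copy of the residual space. By part 2 they are almost orthogonal to every low-rank update.

#### 4.1.1 Proof Sketch

For one fixed $Q$, the claims follow from a moment computation. The backpropagated matrices then have small entries and small operator norm. This makes the claims stable under any change of the weights that is bounded in Frobenius norm. By Gaussian isoperimetry, $W^0$ lies within bounded distance of a good set of weights for each of $e^{O(n)}$ choices of $Q$ at once. Appendix B gives the details.

### 4.2 All Layers

A *configuration of the $k$-surrogate* consists of $\theta$, $W$, sets $S_l\subset\{1,\dots,p_l\}$ with $|S_l|\le k$, and matrices $E_l\in\mathbb R^{p_l\times n}$. Its output is $\theta^T\gamma^{(L)}$, where $\gamma^{(0)}=x$ and

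$$\gamma^{(l)}_j=\begin{cases}\sigma\big((W_l\gamma^{(l-1)})_j\big),&j\in S_l,\\ \rho_l(W_l\gamma^{(l-1)})_j+z_j^{(l)},&j\notin S_l.\end{cases}\tag{3}$$

On training sample $i$ we take $z^{(l)}=\omega_lg_i^{(l)}+\sqrt n\,E_le_i$, with independent standard Gaussian vectors $g_i^{(l)}$. On a test sample we take $z^{(l)}=\omega_lg^{(l)}$ with fresh $g^{(l)}$. The penalty of a configuration is

$$R+\sum_l\frac{\|E_l\|_F^2}{2\kappa_l}.$$

Let $P^{(k)}$ be the minimum of training error plus penalty. For $k=0$, $\Delta=0$ and $E=0$, the model (3) is the surrogate of [2].

We say that one model *$\epsilon$-matches* another if their training errors differ by at most $\epsilon$, their generalization errors differ by at most $\epsilon$, and its penalty is at most $\epsilon$ larger. The influence of single neurons is measured by

$$\beta_L=\theta,\qquad\beta_{l-1}=\rho_lW_l^T\beta_l,\qquad \mathfrak c=\max_{1\le l\le L}\|\beta_l\|_{\max}.$$

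**Theorem 2.** *Assume A1–A5 and fix $R_0,\epsilon>0$.*

1. *For every $k$, w.h.p. every configuration of the $k$-surrogate with penalty at most $R_0$ is $\epsilon$-matched by a network.*
2. *There is $k$, independent of $n$, such that w.h.p. every network with $R\le R_0$ is $\epsilon$-matched by a configuration of the $k$-surrogate.*
3. *There is $\delta>0$ such that w.h.p. part 2 holds with $k=0$ for all networks with $R\le R_0$ and $\mathfrak c\le\delta$.*

*In particular, for every sufficiently large fixed $k$, w.h.p. $|P-P^{(k)}|\le2\epsilon$.*

The last claim follows because all minimizers have penalty at most $\mathbb E\ell(0,y)+1$ w.h.p. The theorem also transfers constrained problems, such as the best or worst generalization error at a given training error and penalty.

#### 4.2.1 Proof Sketch

We choose the sets $S_l$ from the top layer downwards, so that the remaining neurons are read only through finitely many delocalized linear functionals. We then split $\Delta$ into a low-rank part, which determines these functionals, and a remainder. Theorem 1 and the minimax theorem turn the remainder into noise corrections $E_l$ of no greater cost. Conversely, adding $\eta_l\Phi_l(Q)$ to $W_l$, with $Q_l=E_l/\kappa_l$, realizes given corrections. A Lindeberg argument exchanges the initial residuals for Gaussian vectors. The full proof is in Appendix C.

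## 5 CGMT Analysis

Even for $k=0$ the surrogate is nonconvex. A larger $\|\beta_l\|$ makes it cheaper to change the layers below and the noise. We fix $q_l=\|\beta_l\|^2$ and enforce these constraints with multipliers $\mu_l\ge0$, which act as negative ridge penalties.

### 5.1 The Riccati Recursion and the Scalar Problem

For $q\in\mathbb R_+^L$ put $t_l=\eta_l\rho_l^2q_l$. For $a=(a_0,\dots,a_L)$ consider

$$M_0=a_0I,\qquad M_l=a_lI+\rho_l^2W^0_lM_{l-1}(I+t_lM_{l-1})^{-1}W_l^{0T}.\tag{4}$$

Its limiting eigendistributions are $\pi_0=\delta_{a_0}$ and the laws $\pi_l$ whose Stieltjes transforms solve

$$\frac1{\mathsf S_l(w)}=a_l-w+\int\frac{\rho_l^2x\,\pi_{l-1}(dx)}{1+t_lx+\rho_l^2(\phi_l/\phi_{l-1})\,x\,\mathsf S_l(w)}.\tag{5}$$

Define

$$\Psi(a)=\sum_{l=1}^L\phi_{l-1}\int\log(1+t_lx)\,\pi_{l-1}(dx)+\phi_L\int\log(1+x/\lambda)\,\pi_L(dx).$$

For $\tau\ge0$ and $\mu\in\mathbb R_+^L$, set $\mu_0=0$ and evaluate

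$$\chi=\sum_{l=0}^L\omega_l^2\,\partial_{a_l}\Psi,\qquad\chi_*=\frac{\partial_{a_0}\Psi}{\phi_0}\qquad\text{at }a_l=\tau\omega_l^2-\mu_l.\tag{6}$$

Let $\ell_t(f,y)=\min_e\{\ell(f+e,y)+e^2/(2t)\}$ be the Moreau envelope, with $\ell_0=\ell$. Put $\eta=\max_l\eta_l$ and $\phi=\max_l\phi_l$.

**Theorem 3.** *Assume A1–A5, with $\ell$ convex in its first argument. There are constants $C_*,c_*>0$, depending only on $L$, $\sigma$, $\mathbb E\ell(0,y)$ and the ratios $\phi_l/\phi_{l-1}$, with the following property. Suppose*

$$\eta\le1,\qquad \eta(1+\phi)\max(\lambda^{-1},\lambda^{-1/2})\le c_*.\tag{7}$$

*Let $\bar q=C_*/\lambda$ and $\bar\mu=C_*\eta(1+\phi)$. With $g\sim\mathcal N(0,1)$ independent of $(s,y)$, define*

$$P^*=\min_{\substack{q\in[0,\bar q]^L\\ r\in\mathbb R,\ v\ge0}}\ \sup_{\substack{\mu\in[0,\bar\mu]^L\\ \tau\ge0}}\Big\{\mathbb E\,\ell_{\kappa\cdot q+\chi}(rs+vg,y)+\frac{r^2}{2\chi_*}-\frac{\tau(r^2+v^2)}2+\frac{\mu\cdot q}2\Big\}.\tag{8}$$

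*Then the following hold, with convergence in probability.*

1. *W.h.p. problem (1) has a unique global minimizer. It satisfies $\mathfrak c\to0$, and $P\to P^*$.*
2. *The distance from its generalization error to the set $\{\mathbb E\ell(rs+vg,y):(q,r,v)\text{ optimal in (8)}\}$ tends to zero.*

**Remark 2.** With $t=0$ and $\mu=0$, the matrix $M_l/\tau$ follows the Lyapunov recursion for the DRF covariance in [2]. Optimizing the hidden layers turns it into the Riccati recursion (4). It also smooths the loss by the extra amount $\kappa\cdot q$.

**Remark 3.** Suppose that the weights are scaled by the inverse square root of the fan-in, that the losses are summed, and that all unscaled weights carry the same penalty strength $\varrho$. Then $\lambda=\varrho\phi_L$ and $\eta_l=1/(\varrho\phi_{l-1})$. For any fixed $\varrho>0$ and fixed ratios $\phi_l/\phi_{l-1}$, condition (7) holds once the $\phi_l$ exceed a constant.

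Theorem 3 is proved in Appendix D.

### 5.2 Condensation

Let $\mathcal E_{lin}=\inf_r\mathbb E\ell(rs,y)$. For a convex loss, Jensen's inequality shows that every configuration of the $0$-surrogate has generalization error at least $\mathcal E_{lin}$. Let $\mathcal E_{net}$ be the infimum of $\mathbb E\ell(f(s),y)$ over networks $f$ with depth $L$, finite widths and scalar input.

We fix $\lambda$, the $\eta_l$ and the ratios $\phi_l/\phi_0$, and minimize $\mathcal E_{train}+\varrho R$.

**Theorem 4.** *Assume A1–A5, with $\ell$ convex in its first argument and $\mathcal E_{net}<\mathcal E_{lin}$.*

1. *Let $\epsilon>0$. If $\varrho$ is small enough, and $\phi_0$ is small enough given $\varrho$, then w.h.p. every global minimizer has $\mathcal E_{gen}\le\mathcal E_{net}+\epsilon$ and $\mathfrak c\ge\delta$. Here $\delta>0$ is independent of $n$.*
2. *Suppose also that $\ell(\cdot,y)$ is differentiable at $0$ and $\mathbb E[s\,\ell'(0,y)]=0$. There are constants $\varrho_1,\varrho_2,b>0$ such that, for every $\epsilon>0$ and all small enough $\phi_0$, w.h.p. there is a possibly random $\varrho_c\in[2\varrho_1,\varrho_2]$ for which all global minimizers satisfy*

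$$|\mathcal E_{gen}-\mathcal E_{lin}|\le\epsilon\quad\text{if }\varrho>\varrho_c,\qquad \mathcal E_{gen}\le\mathcal E_{lin}-b\quad\text{if }\varrho_1\le\varrho<\varrho_c.$$

For example, take $\sigma=\tanh$, the logistic loss and $y=\operatorname{sign}(s^3-2s\log2)$. Then $\mathbb E[sy]=0$ and $\mathcal E_{lin}=\log2$. All odd Taylor coefficients of $\tanh$ are nonzero, so finite networks approximate every odd polynomial in $L^2$. Hence $\mathcal E_{net}=0$ and both parts apply. Theorem 4 is proved in Appendix E.

## 6 Conclusion

At proportional width, minimizing over all layers of a deep network is asymptotically the same as minimizing over a linear Gaussian network with adjustable noise and finitely many nonlinear neurons. Under (7) these neurons are absent and the problem has an exact scalar description. With weak regularization and enough data they are present and learn the nonlinear part of the target. Evaluating $P^{(k)}$ for $k\ge1$, and with it the exact phase boundary, remains open.

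## A Technical Lemmas

Constants $C,c$ do not depend on $n$. An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$. We write $\tilde O(a)$ for a quantity bounded by $a\operatorname{polylog}n$ on such an event. We use three standard facts [28, 29].

- **F1.** If $\Pr(W^0\in\mathcal G)\ge1/4$, the Frobenius distance from $W^0$ to $\mathcal G$ exceeds $t$ with probability at most $Ce^{-cnt^2}$.
- **F2.** An $a$-Lipschitz function of $W^0$ is sub-Gaussian about its mean with scale $Ca/\sqrt n$. When a function is Lipschitz only on an overwhelming event, we apply this to a Lipschitz extension. Our functions have polynomially bounded moments, so the extension changes the mean by $O(n^{-D})$.
- **F3.** Any set of $O(n)\times O(n)$ matrices of rank at most $m$ and Frobenius norm at most $\Lambda$ contains an $\epsilon$-net of size $e^{C(m,\Lambda,\epsilon)n}$.

Let $D_l(W)$ be the matrix with columns $\sigma'(h_i^{(l)})$.

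**Lemma 1.**

1. *If all $\|W_l\|\le\Lambda$, then $x^{(l)}$ and $z^{(l)}$ are centered and $C_\Lambda$-sub-Gaussian under $x\sim\mathcal N(0,I)$.*
2. *With overwhelming probability, $\|W_l^0\|\le C$ and $\|X_l(W^0)\|\le C\sqrt{(N+p_l)/n}$. Here $C$ depends only on $L$, $\sigma$ and the ratios $\phi_l/\phi_{l-1}$.*
3. *At $W^0$, we have $\|x_i^{(l)}\|_{\max}=\tilde O(1)$ and $x_i^{(l)T}x_{i'}^{(l)}/p_l=\alpha_l^2\mathbf 1_{i=i'}+\tilde O(n^{-1/2})$.*
4. *If all $\|W_l\|,\|W'_l\|,\|X_l(W)\|\le\Lambda$, and primes denote evaluation at $W'$, then*

$$\|X_l-X'_l\|_F+\|Z_l-Z_l'\|_F+n^{-1/2}\|D_l-D_l'\|_F\le C_\Lambda\|W-W'\|_F.$$

*Proof.* The vectors in part 1 are odd Lipschitz functions of $x$. Part 2 is the norm bound for matrices with independent centered sub-Gaussian columns, applied conditionally on $W^0$. Part 3 follows by induction, as in [2, 7]. Given the lower layers, the coordinates are i.i.d. and sub-Gaussian, so Bernstein's inequality applies. Their second moments are locally Lipschitz in the previous inner products. Part 4 follows by induction from

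$$W_lX_{l-1}-W'_lX'_{l-1}=(W_l-W_l')X_{l-1}+W_l'(X_{l-1}-X_{l-1}').\qquad\square$$

By Markov's inequality, parts 2 and 3 remain overwhelming conditionally on the inputs, outside a set of inputs of vanishing probability.

**CGMT** [23, 24, 25]. *Let $G,g,h$ have independent standard Gaussian entries. Let $\mathcal U,\mathcal V$ be compact, $b$ linear and $\psi$ continuous. Set*

$$\mathsf P=\min_{u\in\mathcal U}\max_{\zeta\in\mathcal V}\ \zeta^TGb(u)+\psi(u,\zeta),$$

$$\mathsf A=\min_{u\in\mathcal U}\max_{\zeta\in\mathcal V}\ \|b(u)\|h^T\zeta+\|\zeta\|g^Tb(u)+\psi(u,\zeta).$$

*Then $\Pr(\mathsf P<t)\le2\Pr(\mathsf A\le t)$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr(\mathsf P>t)\le2\Pr(\mathsf A\ge t)$.*

## B Proof of Theorem 1

Condition on the inputs, and let $\tilde D_l=D_l-\rho_l\mathbf 1\mathbf 1^T$. Backpropagation gives $\nabla_{W_l}\mathcal Z_Q=G_lX_{l-1}^T$, where

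$$Y_L=0,\qquad G_l=D_l\odot Y_l+\tilde D_l\odot Q_l,\qquad Y_{l-1}=W_l^TG_l.$$

For two sets of weights,

$$G_l'-G_l=D_l'\odot(Y_l'-Y_l)+(D_l'-D_l)\odot(Y_l+Q_l),$$

$$Y_l'-Y_l=W_{l+1}'^T(G_{l+1}'-G_{l+1})+(W_{l+1}'-W_{l+1})^TG_{l+1}.$$

Suppose that the norms in Lemma 1(4) are bounded. Suppose also that, at $W$ alone, $\|Y_j\|_{\max}\le\delta/\sqrt n$ for $j\ge l$ and $\|G_j\|\le C\delta$ for $j>l$. Downward induction gives

$$\|G_l'-G_l\|_F\le C'\delta\,\|W'-W\|_F,\tag{9}$$

with $C'$ independent of $\delta$.

### B.1 Bounds for a Fixed $Q$

We work at $W=W^0$. The columns of $G_l$ and $Y_l$ have norm $O(n^{-1/2})$.

Fix $1\le l<L$. Column $i$ of $G_{l+1}$ depends on $W_{l+1}$ only through $W_{l+1}x_i^{(l)}$. Condition on this vector and on the other layers. The component of $Y_le_i$ orthogonal to $x_i^{(l)}$ is then centered Gaussian, with entries of variance $O(n^{-2})$. The parallel component has entries $\tilde O(1/n)$ by Lemma 1(3). Hence $\|Y_l\|_{\max}=\tilde O(1/n)$.

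Since $\sigma'$ is even, replacing $W_{l+1}$ by $-W_{l+1}$ preserves every $D_j$ and negates $Y_l$. Thus $\mathbb EG_l=(\mathbb E\tilde D_l)\odot Q_l$, whose Frobenius norm is $o(1)$ by Lemma 1(3).

We now show by downward induction that $\|G_l\|\le C\delta$ with overwhelming probability. Given this for the higher layers, (9) makes $u^TG_lv$ a $C\delta$-Lipschitz function on one overwhelming event, for all unit $u,v$. Fact F2 and a union bound over $1/4$-nets of the two spheres give the claim.

### B.2 The Second Moment

Let $\mathcal T=\sum_l\eta_l\|G_lX_{l-1}^T\|_F^2$. By (9) and F2 it concentrates about its mean.

The quantity $\mathcal T$ is quadratic in $Q$. For $k'<k$, the cross term between $Q_k$ and $Q_{k'}$ is odd in $W_k$ and has mean zero. The term quadratic in $Q_k$ is $\sum_{i,i'}u_i^TT_k^{ii'}u_{i'}$, where the $u_i$ are the columns of $\tilde D_k\odot Q_k$ and

$$T_k^{ii'}=\eta_kK_{ii'}I+W_kJ_{k-1}^{ii'}W_k^T,\qquad J_k^{ii'}=\operatorname{diag}(D_ke_i)\,T_k^{ii'}\operatorname{diag}(D_ke_{i'}).$$

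Here $K=X_{k-1}^TX_{k-1}$ and $J_0^{ii'}=0$. The matrix $J_{k-1}^{ii'}$ is independent of $W_k$.

Lemma 1 gives $\|J_k^{ii}\|\le C$, and $\|J_k^{ii'}\|=\tilde O(n^{-1/2})$ for $i\ne i'$. By concentration of Gaussian quadratic forms and induction on $k$, every diagonal entry of $T_k^{ii}$ equals

$$\eta_kK_{ii}+\operatorname{Tr}J_{k-1}^{ii}/p_{k-1}+o(1)=\Theta_k+o(1).$$

The induction closes because $\operatorname{Tr}J_k^{ii}/p_k=(\rho_k^2+\nu_k)\Theta_k+o(1)$. These estimates hold uniformly in $i$, with overwhelming probability.

Now take the expectation over $W_k$. Terms involving two different rows vanish, by negating one of them. What remains is $\operatorname{Tr}(Q_k\Xi Q_k^T)$, where

$$\Xi_{ii'}=\mathbb E_w\big[d_id_{i'}(\eta_kK_{ii'}+w^TJ_{k-1}^{ii'}w)\big],\qquad d_i=\sigma'(w^Tx_i^{(k-1)})-\rho_k,$$

and $w\sim\mathcal N(0,I/p_{k-1})$. The product $d_id_{i'}$ depends on a two-dimensional projection of $w$. Conditioning on this projection gives

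$$\Xi_{ii'}=\mathbb E[d_id_{i'}]\big(\eta_kK_{ii'}+\operatorname{Tr}J_{k-1}^{ii'}/p_{k-1}\big)+O(\|J_{k-1}^{ii'}\|/n).$$

Hence $\Xi_{ii}=\kappa_k+o(1)$.

For $i\neq i'$, the functions $d_i,d_{i'}$ are even and have means $\tilde O(n^{-1/2})$. Their Hermite expansions have no linear term, so $\mathbb E[d_id_{i'}]=\tilde O(1/n)$. Therefore $\Xi_{ii'}=\tilde O(n^{-3/2})$ and $\|\Xi-\kappa_kI\|=o(1)$. We conclude that w.h.p.

$$\mathcal T=\sum_k\kappa_k\|Q_k\|_F^2+o(1).$$

### B.3 Uniformity

The three quantities in the theorem are Lipschitz in $Q$ for the Frobenius norm, with constants independent of $\delta$. By F3 it suffices to treat a net of size $e^{C_1n}$, with $C_1$ independent of $\delta$.

For $Q$ in the net, let $\mathcal G_Q$ be the set of weights that satisfy Lemma 1(2) and

$$\|Y_l\|_{\max}\le\delta/\sqrt n,\qquad\|G_l\|\le C\delta,\qquad\Big|\mathcal T-\sum_l\kappa_l\|Q_l\|_F^2\Big|\le\delta.$$

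By B.1 and B.2, it has probability at least $1/2$ for large $n$, uniformly in $Q$. By F1 and a union bound, there is $\Lambda_1$, independent of $\delta$, such that w.h.p. every $\mathcal G_Q$ contains a point $W_Q$ within distance $\Lambda_1$ of $W^0$.

By (9) and Lemma 1(4),

$$\|\nabla\mathcal Z_Q(W)-\nabla\mathcal Z_Q(W_Q)\|_F\le C(\Lambda,\Lambda_1)\,\delta\qquad\text{whenever }\|W-W^0\|_F\le\Lambda.$$

For small $\delta$, taking $W=W^0$ gives parts 1 and 2. Integrating along the segment from $W^0$ to $W^0+\Delta$ gives part 3. $\square$

### B.4 Two Consequences

For $B=(B_0,\dots,B_L)$ with $B_l\in\mathbb R^{p_l\times m}$, write $B^Tz=\sum_{l=0}^LB_l^Tz^{(l)}$. Call $B$ *$(\Lambda,\delta)$-flat* if $\|B_l\|\le\Lambda$ for all $l$ and $\|B_l\|_{\max}\le\delta$ for $l\ge1$. Put

$$z^0=z(x;W^0),\qquad z^G=(x,\omega_1g^{(1)},\dots,\omega_Lg^{(L)}).$$

**Lemma 2.** *For all $m,\Lambda,\epsilon$ there is $\delta>0$ such that w.h.p.*

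$$\mathbb E_x\|B^Tz(x;W^0+\Delta)-B^Tz^0\|\le\epsilon$$

*for all $(\Lambda,\delta)$-flat $B$ and all $\|\Delta\|_F\le\Lambda$.*

*Proof.* It suffices to treat $m=1$. On the event that the claim fails, choose a violating pair $(B,\Delta)$ as a function of $W^0$, and let $d(x)$ be the difference. Draw $Mn$ fresh inputs, and set $v_i=\operatorname{sign}d(x_i)/\sqrt n$ and $Q_l=B_lv^T$.

Theorem 1, with accuracy 1, gives w.h.p.

$$\frac1n\sum_{i\le Mn}|d(x_i)|=\mathcal Z_Q(W^0+\Delta)-\mathcal Z_Q(W^0)\le C\sqrt M.$$

Here $C$ is independent of $M$, because the $\kappa_l$ are. Choose $M$ with $C/\sqrt M<\epsilon/2$, and then $\delta$. By Lemma 1(1) and Chebyshev's inequality, the empirical mean of $|d|$ is w.h.p. within $\epsilon/2$ of $\mathbb E_x|d|$. So the failure event has vanishing probability. $\square$

**Lemma 3.** *For all $m,\Lambda,\epsilon$ there is $\delta>0$ such that the following holds w.h.p. over $W^0$. For every $(\Lambda,\delta)$-flat $B$, the laws of $(y,B^Tz^0)$ and $(y,B^Tz^G)$ are within Lévy–Prokhorov distance $\epsilon$.*

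*Proof.* We first let $m=1$ and show that $\varphi_B(W^0)=\mathbb E_xe^{\mathrm iB^Tz^0}$ is uniformly close to $\varphi_B^G=\exp(-\frac12\sum_l\omega_l^2\|B_l\|^2)$.

Fix $B$ and take independent inputs $x,x'$. Given the lower layers, $B_l^T(z^{(l)}(x)-z^{(l)}(x'))$ is a sum of independent centered variables. By Lemma 1(3), its variance is $2\omega_l^2\|B_l\|^2+o(1)$, and its third absolute moments sum to $O(\delta)$.

Integrating out $W_L^0,\dots,W_1^0$ and then the inputs gives $\mathbb E|\varphi_B|^2=(\varphi_B^G)^2+O(\delta)+o(1)$. The same argument with one input gives $\mathbb E\varphi_B=\varphi_B^G+O(\delta)+o(1)$. For any $\epsilon'$ and small $\delta$, the set $\{W:|\varphi_B(W)-\varphi_B^G|\le\epsilon'\}$ thus has probability at least $1/2$.

As in B.3, w.h.p. $W^0$ is within a distance $\Lambda_1$ of this set for all $B$ in an $\epsilon'$-net, with $\Lambda_1$ independent of $\delta$. Lemma 2 transfers the estimate to $W^0$. Lemma 1(1) extends it from the net to all flat $B$.

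For general $m$, apply this to bounded linear combinations of the columns of $B$ and of $(\theta_*,0,\dots,0)$. The characteristic functions of $(s,B^Tz^0)$ and $(s,B^Tz^G)$ are then close on any prescribed ball. By tightness and Lévy's continuity theorem, their laws are close. To pass from $s$ to $y$, approximate the fixed function $\mathbb E[e^{\mathrm ity}\mid s]$ in $L^1$ by bounded continuous functions of $s$. $\square$

## C Proof of Theorem 2

### C.1 A Finite-Dimensional Representation

Fix $\theta$, $W$ and the sets $S_l$, with $S_0=\emptyset$. The neurons in the $S_l$, together with the output, form $m=1+\sum_l|S_l|$ *nodes*, which we order by layer. Let $I_l\in\mathbb R^{p_l\times m}$ have a one in row $j$ and the column of node $(l,j)$ for each $j\in S_l$, and zeros elsewhere. Define

$$\hat B_L=\theta e_m^T,\qquad B_l=\hat B_l\text{ with the rows in }S_l\text{ set to zero},\qquad\hat B_{l-1}=W_l^T(\rho_lB_l+I_l).\tag{10}$$

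Let $A\in\mathbb R^{m\times m}$ have row $j$ of $\hat B_l$ as the column of node $(l,j)$, and let its last column be zero. It is strictly block lower triangular.

Unrolling (3) shows that the preactivations of the nodes solve $h=B^Tz+A\sigma(h)$. The output is the last coordinate of $h$, which we denote by $\mathcal N_A(B^Tz)$. For any choice of the $S_l$, the true network is exactly $\mathcal N_A(B^Tz(x;W))$.

If $\|\theta\|$ and the $\|W_l\|$ are bounded, then so are $\|\hat B_l\|$, $\|A\|$ and the Lipschitz constant of $\mathcal N_A$. These bounds do not depend on $m$. Moreover, $\mathcal N_A(0)=0$ and $|\mathcal N_A(F)-\mathcal N_{A'}(F)|\le C\|A-A'\|\|F\|$.

By (10), projecting $\Delta_l$ on the left onto the column space of $\rho_lB_l+I_l$ changes neither $A$ nor $B$. Projecting $E_l$ onto the column space of $B_l$ does not change $V=\sqrt n\sum_lB_l^TE_l$. Neither operation increases the penalty. We call the resulting configuration *reduced*.

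To a tuple $(B,A,V,c)$ and a choice $z\in\{z^0,z^G\}$ we attach the triple

$$\Big(\frac1n\sum_i\ell(\mathcal N_A(B^Tz_i+Ve_i),y_i),\quad\mathbb E\ell(\mathcal N_A(B^Tz),y),\quad c\Big).\tag{11}$$

For $z=z^G$ and $c$ equal to the penalty, these are the two errors and the penalty of the configuration.

### C.2 Auxiliary Lemmas

The first lemma is a deterministic decomposition of regularity-lemma type [30].

**Lemma 4.** *Given $\Lambda$, $\epsilon$ and any positive function $\delta(\cdot)$, there is $m_0$ with the following property. For all widths and all $\|\theta\|,\|W_l\|\le\Lambda$, there are sets $S_l$ with $m\le m_0$ for which the rows of each $B_l$, $l\geq1$, split as $B_l=B_l'+B_l''$. Every row of $B_l'$ has norm at most $\delta(m)$, and $\|B_l''\|_F\le\epsilon$.*

*Proof.* Otherwise take a counterexample for each $m_0=1,2,\dots$. We choose $S_L,\dots,S_1$ in turn along subsequences.

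Once the higher sets have been chosen with fixed sizes, the nonzero columns of $\hat B_l$ are determined and $\|\hat B_l\|_F$ is bounded. Pass to a subsequence on which its $j$th largest row norm converges to some $b_{l,j}$ for every $j$, padding with zeros if necessary. Then $\sum_jb_{l,j}^2<\infty$. Take the least $k_l$ with $\sum_{j>k_l}b_{l,j}^2<\epsilon^2$, and let $S_l$ index the $k_l$ largest rows.

At the end $m$ is fixed. Choose $J>\max_l k_l$ with $b_{l,J}<\delta(m)$ for all $l$, and put the rows ranked $k_l+1,\dots,J$ into $B_l''$. Far enough along the subsequence all requirements hold, which is a contradiction. $\square$

**Lemma 5.** *For all $m,\Lambda,\epsilon$ there is $\delta>0$ with the following property. Let $\mathcal C$ be any family of tuples that depends only on $W^0$. Suppose that each $B$ is $(\Lambda,\delta)$-flat, each $A$ is strictly lower triangular, and $\|A\|,\|V\|_F/\sqrt n,|c|\le\Lambda$. Then w.h.p. the sets of triples (11) for $z^0$ and for $z^G$ are within Hausdorff distance $\epsilon$.*

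*Proof.* Condition on a typical $W^0$. We make three approximations, each uniform over $\mathcal C$.

- In the training error, truncate $\ell$ at $M$ and set to zero the columns of $V$ of norm above $M$. Empirical second moments are bounded by Lemma 1(2) and A1, so w.h.p. this costs $C/M$.
- Replace $\mathcal C$ by a fine net of size $e^{C_1n}$, with $C_1$ independent of $\delta$.
- Use the Gaussian generalization error in both models. Lemma 3 and uniform integrability justify this.

All triples now lie in a fixed cube. Fix a point of a fine grid in that cube, with first coordinate $t_0$, and let $J$ be the squared distance of a triple to it. It suffices to show that $\min J$ is nearly the same in the two models.

This minimum is within $C_1/\vartheta$ of

$$F=-\frac1{\vartheta n}\log\sum_{\mathcal C}e^{-\vartheta nJ}.$$

Fix a large $\vartheta$. Changing one sample changes $F$ by $O(1/n)$, so $F$ concentrates. It remains to compare its two means.

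Exchange the samples one at a time. Let $\psi_i\in[0,M]$ be the truncated loss of sample $i$, and let the superscript $(i)$ denote its omission. Then

$$F=F^{(i)}-\frac1{\vartheta n}\log\big\langle e^{-2\vartheta(\mathcal E_{train}^{(i)}-t_0)\psi_i}\big\rangle+O(n^{-2}),$$

where the Gibbs average $\langle\cdot\rangle$ does not depend on sample $i$. The argument of the logarithm lies in a fixed compact subset of $(0,\infty)$. Following [6], approximate the logarithm there by a polynomial.

The $j$th power of the Gibbs average is an average over $j$ tuples, with matrices $B^1,\dots,B^j$, of functions of $(y_i,B^{1T}z_i,\dots,B^{jT}z_i)$. These functions form a bounded equicontinuous family. By Lemma 3 with $jm$ columns, their expectations under $z^0$ and $z^G$ are uniformly close when $\delta$ is small. Each exchange therefore changes $\mathbb EF$ by at most $\epsilon'/n$, with $\epsilon'$ as small as we wish. $\square$

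Let $\mathcal U$ be the set of $m\times n$ matrices whose columns have norm at most $n^{-1/2}$. For any $H_l\in\mathbb R^{p_l\times n}$,

$$\max_{U\in\mathcal U}\sum_{l\ge1}\langle B_lU,H_l\rangle=\frac1n\sum_i\Big\|\sqrt n\sum_{l\ge1}B_l^TH_le_i\Big\|.\tag{12}$$

### C.3 Proof of Parts 2 and 3

For each $m$, choose $\delta(m)$ small enough for the applications of Theorem 1, Lemma 2 and Lemma 5 below. Lemma 4 then gives $m_0$. W.h.p. these applications hold for all $m\le m_0$. Constants $C$ in this subsection do not depend on $m$.

Take a network with $R\le R_0$, apply Lemma 4, and set $B_0'=B_0$. By Lemma 1, replacing $B$ by $B'$ changes both errors by at most $C\epsilon$. By Lemma 2, we may then replace $z(x;W)$ by $z^0$ in the generalization error at cost $C\epsilon$.

For the training error, let $\Delta'_l$ be the projection of $\Delta_l$ from C.1. Put

$$\Delta''=\Delta-\Delta',\qquad b^2=\sum_l\|\Delta_l''\|_F^2/\eta_l,\qquad\mathcal B=\Big\{E:\sum_l\|E_l\|_F^2/\kappa_l\le b^2\Big\}.$$

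For $U\in\mathcal U$, the matrices $Q_l=B'_lU$ form an element of $\mathcal Q(m,C,\delta(m))$. Since $\Delta'_l$ has rank at most $m$, part 2 of Theorem 1 makes $\langle\Phi(Q),\Delta'\rangle$ as small as we wish. Parts 3 and 1 and the Cauchy–Schwarz inequality give

$$\sum_l\langle Q_l,Z_l(W)-Z_l(W^0)\rangle\le b\Big(\sum_l\kappa_l\|Q_l\|_F^2\Big)^{1/2}+\epsilon=\max_{E\in\mathcal B}\sum_l\langle Q_l,E_l\rangle+\epsilon.$$

Both $\mathcal U$ and $\mathcal B$ are convex and compact. By the minimax theorem, a single $E\in\mathcal B$ satisfies

$$\max_{U\in\mathcal U}\sum_l\langle B_l'U,\ Z_l(W)-Z_l(W^0)-E_l\rangle\le\epsilon.$$

The configuration $(\theta,W^0+\Delta',S,E)$ has some penalty $c\le R$. By (12), the tuple $(B',A,\sqrt n\sum_lB_l'^TE_l,c)$, evaluated with $z^0$, has errors within $C\epsilon$ of those of the network.

Let $\mathcal C$ contain the tuples of this form for all configurations that have $m$ nodes, penalty at most $R_0$, and a splitting as in Lemma 4. This family depends only on $W^0$. Lemma 5 gives a member whose triple under $z^G$ is within $\epsilon$ of the triple just found. Restoring its part $B''$ changes the errors by at most $C\epsilon$. After rescaling $\epsilon$, this proves part 2 with $k=m_0$.

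If $\mathfrak c\le\delta(1)$, the same argument applies with $S_l=\emptyset$, $B_l=\beta_l$ and $B''=0$. This proves part 3.

### C.4 Proof of Part 1

We may restrict attention to reduced configurations. Call one *spread* if, for each $l\ge1$, the orthogonal projector onto the column space of $B_l$ has diagonal entries at most $n^{-1/2}$.

Partition the bounded range of triples into cubes of side $\epsilon$. Fix a cube and the sets $S_l$. If some reduced configuration with these sets has its triple in the cube, choose one. In each layer, apply an independent Haar rotation to the coordinates outside $S_l$, acting on $W^0$, on the Gaussian noise and on the chosen configuration.

This preserves the law of the model and the triple. It makes the configuration spread with overwhelming probability. There are $O(n^{kL})$ choices of the sets. So w.h.p. every cube reached by a reduced configuration is reached by a spread reduced one.

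Apply Lemma 5, for each $m\le1+kL$, to the spread reduced configurations. It remains to match such a configuration, now evaluated with $z^0$, by a network.

Set to zero the columns of $E_l$ of norm above $M/\sqrt n$. This does not increase the penalty, and it changes the training error by at most $C/M$. Fix a large $M$. Then $Q_l=E_l/\kappa_l$ defines an element of $\mathcal Q(m,CM,o(1))$. Consider the network with readout $\theta$ and weights

$$\tilde W_l=W_l+\eta_l\Phi_l(Q).$$

Since $\Delta_l$ has rank at most $m$, Theorem 1 gives

$$\sum_l\frac{\|\tilde W_l-W_l^0\|_F^2}{\eta_l}=\sum_l\frac{\|\Delta_l\|_F^2}{\eta_l}+\sum_l\frac{\|E_l\|_F^2}{\kappa_l}+o(1).$$

Also $\|\tilde W_l-W_l\|=o(1)$, so $A$ and $B$ change by $o(1)$. Lemma 2 then matches the generalization error.

For $U\in\mathcal U$ put $Q'_l=B_lU$. Theorem 1, with part 1 applied to $Q\pm Q'$, gives uniformly in $U$

$$\sum_l\langle Q_l',Z_l(\tilde W)-Z_l(W^0)\rangle=\sum_l\eta_l\langle\Phi_l(Q'),\Phi_l(Q)\rangle+o(1)=\sum_l\langle Q_l',E_l\rangle+o(1).$$

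By (12), the training error is matched as well. $\square$

## D Proof of Theorem 3

In D.1 and D.2, constants $C$ depend only on the quantities allowed for $C_*$. We choose $C_*$ large and then $c_*$ small.

### D.1 Absence of Condensation

W.h.p. all minimizers lie in the convex set $\mathcal K=\{R\le\mathbb E\ell(0,y)+1\}$. On this set $\|\theta\|\le C/\sqrt\lambda$, $\|W_l\|\le C$ and $\|X_l(W)\|\le C\sqrt{1+\phi}$.

Differentiate along a line with direction $(\dot\theta,\dot W)$. By induction,

$$\frac1n\sum_i\|\dot h_i^{(l)}\|^2\le C(1+\phi)\|\dot W\|_F^2,$$

and

$$\|\ddot x^{(l)}\|\le C\big(\|\dot h^{(l)}\|^2+\|\dot W\|_F\|\dot x^{(l-1)}\|+\|\ddot x^{(l-1)}\|\big).$$

Since $\ddot f=2\dot\theta^T\dot x^{(L)}+\theta^T\ddot x^{(L)}$, condition (7) gives

$$\frac1n\sum_i|\ddot f(x_i)|\le C\sqrt{1+\phi}\,\|\dot\theta\|\|\dot W\|_F+\frac{C(1+\phi)}{\sqrt\lambda}\|\dot W\|_F^2\le\frac12\ddot R.$$

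The loss is convex and 1-Lipschitz, so $\mathcal E_{train}+R/2$ is convex on $\mathcal K$. The objective is therefore strongly convex there, and its minimizer is unique.

Condition on the data, and let $\mathcal G$ be the set of $W^0$ satisfying Lemma 1(2). For fixed $(\theta,\Delta)\in\mathcal K$, the objective is Lipschitz in $W^0\in\mathcal G$. Hence the minimizer, and with it each $\beta_l$, is locally $1/2$-Hölder in $W^0$, uniformly in $n$.

Negate row $j$ of $W_l^0$ and, if $l<L$, column $j$ of $W^0_{l+1}$. This preserves $\mathcal G$ and the law of $W^0$, and it negates $\beta_{l,j}$. Both sets $\mathcal G\cap\{\pm\beta_{l,j}\ge0\}$ thus have probability at least $1/4$. By F1, w.h.p. $W^0$ is within $n^{-1/3}$ of all these sets. Hence $\mathfrak c=O(n^{-1/6})$.

Parts 1 and 3 of Theorem 2 now give $P-P^{(0)}\to0$. They also show that the minimizer of (1) is $o(1)$-matched by an $o(1)$-minimizer of the $0$-surrogate.

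### D.2 Reduction to Convex Problems

In the $0$-surrogate, the output on sample $i$ is $\beta^Tz_i^G+\sqrt n\sum_l\beta_l^TE_le_i$. Fix $\beta$ and let $q_l=\|\beta_l\|^2$. Minimizing over $E$ replaces $\ell$ by $\ell_{\kappa\cdot q}$. The cheapest $\Delta_l$ consistent with $\beta$ has rank at most one and costs $\|\beta_{l-1}-\rho_lW_l^{0T}\beta_l\|^2/(2t_l)$.

For arbitrary $q$, define the linear map $\beta=\mathsf T_qu$ by

$$\beta_L=u_L/\sqrt\lambda,\qquad\beta_{l-1}=\rho_lW_l^{0T}\beta_l+\sqrt{t_l}\,u_{l-1}.$$

Set

$$V_n(q)=\min_u\ \frac1n\sum_i\ell_{\kappa\cdot q}(\beta^Tz_i^G,y_i)+\Pi_q(u),\qquad\Pi_q(u)=\frac{\|u\|^2}2+\frac{\bar\mu}2\sum_{l=1}^L(q_l-\|\beta_l\|^2)_+.$$

We claim that w.h.p.

$$P^{(0)}=\min_{q\in[0,\bar q]^L}V_n(q).\tag{13}$$

Every near-optimal configuration has $\|\beta_l\|^2\le\bar q$. Taking $q_l=\|\beta_l\|^2$ shows that the right side is at most the left.

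Conversely, let $(q,u)$ be optimal on the right. Apart from $\|u\|^2/2$, the objective is Lipschitz in $u_{l-1}$ with constant

$$C\sqrt{t_l}\big(\sqrt{1+\phi}+\bar\mu\sqrt{\bar q}\big)\le C\sqrt{t_l(1+\phi)},$$

where we used (7). Optimality therefore gives $\|u_{l-1}\|^2\le C\eta(1+\phi)q_l$.

Suppose that $q_l>\|\beta_l\|^2$. Decrease $q_l$, and rescale $u_{l-1}$ so that $\beta$ stays fixed. The last term of $\Pi_q$ falls at rate $\bar\mu/2$. Since $\partial_t\ell_t\ge-1/2$, the other terms grow at rate at most

$$\frac{\kappa_l}2+\frac{\|u_{l-1}\|^2}{2q_l}\le C\eta(1+\phi)<\frac{\bar\mu}2.$$

This contradicts optimality. So $q_l\le\|\beta_l\|^2$ for all $l$, and $\beta$ is realized by a configuration with no larger objective. This proves (13).

Finally, (7) gives $\bar\mu\|\mathsf T_q\|^2\le C\bar\mu(1/\lambda+\eta\bar q)\le1/2$. Hence

$$\Pi_q(u)=\max_{\mu\in[0,\bar\mu]^L}\ \frac12\Big(\|u\|^2+\sum_l\mu_l(q_l-\|\beta_l\|^2)\Big)$$

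is strongly convex in $u$.

### D.3 The Spectral Quantities

Let $D_a=\operatorname{diag}(a_lI_{p_l})$, with $a$ as in (6). Then $\Omega=I+\mathsf T_q^TD_a\mathsf T_q\succeq I/2$. Eliminating $u_0,u_1,\dots$ by Schur complements gives the recursion (4) and

$$\log\det\Omega=\sum_{l=1}^L\log\det(I+t_lM_{l-1})+\log\det(I+M_L/\lambda).$$

Every matrix on the right is bounded and at least $I/2$.

We use the following result of [27]. Let $W$ be $p\times p'$ with i.i.d. $\mathcal N(0,1/p')$ entries and $p/p'\to c$. Let $T$ be an independent symmetric matrix, possibly indefinite, with limiting eigendistribution $\pi$. Then $WTW^T$ has a limiting eigendistribution, whose Stieltjes transform is the unique solution in the upper half-plane of

$$\frac1{\mathsf S}=-w+\int\frac{x\,\pi(dx)}{1+cx\mathsf S}.$$

Since $M_{l-1}$ is independent of $W_l^0$, this gives (5) and $n^{-1}\log\det\Omega\to\Psi(a)$.

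The same holds in a neighborhood of $a$, where the second derivatives are bounded uniformly in $n$. So the first derivatives converge too. With $\Gamma=\mathsf T_q\Omega^{-1}\mathsf T_q^T$, we obtain

$$\frac1n\sum_l\omega_l^2\operatorname{Tr}\Gamma_{ll}\to\chi,\qquad\theta_*^T\Gamma_{00}\theta_*\to\chi_*.\tag{14}$$

The second limit uses the rotational invariance of $\Gamma_{00}$. It is positive because every $\rho_l\ne0$. By equicontinuity, the convergence is uniform on compact sets of $(q,\mu,\tau)$.

### D.4 Application of the CGMT

Fix $q$ and condition on $W^0$ and the $(s_i,y_i)$. Put

$$r(u)=\theta_*^T\beta_0,\qquad b(u)=(\beta_0-r(u)\theta_*,\ \omega_1\beta_1,\dots,\omega_L\beta_L).$$

The vector $(\beta^Tz_i^G)_i$ equals $r(u)\mathbf s+Gb(u)$, with $G$ an independent standard Gaussian matrix. The loss is 1-Lipschitz, so

$$V_n(q)=\min_{u,f}\max_{\|\zeta\|\le1}\ \frac1n\sum_i\ell_{\kappa\cdot q}(f_i,y_i)+\frac{\zeta^T(r(u)\mathbf s+Gb(u)-f)}{\sqrt n}+\Pi_q(u).$$

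This problem is convex-concave. Its alternative problem is

$$\min_{u,f}\ \frac1n\sum_i\ell_{\kappa\cdot q}(f_i,y_i)+\frac{\big(\big\|r(u)\mathbf s+\|b(u)\|\mathbf h-f\big\|+\mathbf g^Tb(u)\big)_+}{\sqrt n}+\Pi_q(u).$$

In both problems we may w.h.p. impose $\|u\|\le C$ and $\|f\|\le C\sqrt n$.

Write $x_+=\max_{\xi\in[0,1]}\xi x$, exchange the minimum over $f$ with this maximum, and use $\xi|x|=\inf_{t>0}(t\xi^2+x^2/t)/2$. By the law of large numbers, the alternative problem equals

$$\min_u\max_{\xi\in[0,1]}\ H(r(u),\|b(u)\|,\xi)+\frac{\xi\,\mathbf g^Tb(u)}{\sqrt n}+\Pi_q(u)+o(1),\tag{15}$$

where

$$H(r,v,\xi)=\inf_{t>0}\Big\{\mathbb E\ell_{\kappa\cdot q+t}(rs+vg,y)+\frac{t\xi^2}2\Big\}=\inf_{f\in L^2}\Big\{\mathbb E\ell_{\kappa\cdot q}(f,y)+\xi\|rs+vg-f\|_{L^2}\Big\}.$$

The convergence is uniform because the empirical averages are Lipschitz in $(r,v)$ and monotone in $t\in[0,\infty]$. The function $H$ is concave in $\xi$, Lipschitz in $(r,v)$, and nondecreasing in $v\ge0$.

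Now treat $r$ and $v$ as free variables. With $a$ as in (6), define

$$\mathcal L=H(r,v,\xi)+\frac{\xi\,\mathbf g^Tb(u)}{\sqrt n}+\frac12u^T\Omega u+\iota(r-r(u))-\frac{\tau(r^2+v^2)}2+\frac{\mu\cdot q}2.$$

Maximize over $\xi$, $\mu$, $\tau\in[0,T]$ and $|\iota|\le T$. This gives the objective of (15), with $H$ evaluated at $(r,v)$, plus the terms

$$T|r-r(u)|+\frac T2\big(r(u)^2+\|b(u)\|^2-r^2-v^2\big)_+.$$

At a minimizer, these terms force $r=r(u)+O(1/T)$ and $v\ge\|b(u)\|-O(T^{-1/2})$. Hence $\min_{r,v,u}\max\mathcal L$ is within $O(T^{-1/2})$ of (15), uniformly in $n$. The pair $(r,v)$ may be restricted to any sufficiently large box.

The function $\mathcal L$ is strongly convex in $u$ and concave in $(\xi,\mu,\tau,\iota)$, so we may minimize over $u$ first. By (14) and concentration of Gaussian quadratic forms, uniformly on compact sets,

$$\min_u\mathcal L\to H(r,v,\xi)-\frac{\xi^2\chi}2-\frac{\iota^2\chi_*}2+\iota r-\frac{\tau(r^2+v^2)}2+\frac{\mu\cdot q}2.\tag{16}$$

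Let $n\to\infty$ and then $T\to\infty$. The latter limit is increasing, so it commutes with the minimum over the compact box.

The supremum over $\iota$ gives $r^2/(2\chi_*)$. The function $\psi(t)=\mathbb E\ell_{\kappa\cdot q+t}(rs+vg,y)$ is convex with slopes in $[-1/2,0]$. Therefore

$$\max_{\xi\in[0,1]}\inf_{t>0}\big\{\psi(t)+\xi^2(t-\chi)/2\big\}=\inf_{t>0}\big\{\psi(t)+(t-\chi)_+/2\big\}=\psi(\chi).$$

By the CGMT, $V_n(q)$ converges to the value of (8) at fixed $q$. The functions $V_n$ are equicontinuous, so (13) gives $P^{(0)}\to P^*$. This proves part 1.

For part 2, let $(q,r,v)$ be a point that is not optimal in (8). For some fixed $(\xi,\mu,\tau,\iota)$, the right side of (16) exceeds $P^*$. Restrict $u$ so that $(r(u),\|b(u)\|)$ lies in a small closed neighborhood of $(r,v)$.

The first inequality of the CGMT needs no convexity. It shows that w.h.p. the restricted minimum exceeds $P^*$ by a fixed amount. By equicontinuity the same is true for nearby $q$. By compactness, the parameters $(q,r(u),\|b(u)\|)$ of every $o(1)$-minimizer approach the optimal set. The generalization error of such a configuration is $\mathbb E\ell(r(u)s+\|b(u)\|g,y)$, so part 2 follows from D.1. $\square$

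## E Proof of Theorem 4

### E.1 Uniform Convergence

**Lemma 6.** *Given $R_0$ and $\epsilon$, for all small enough $\phi_0$, w.h.p. $\sup_{R\le R_0}|\mathcal E_{train}-\mathcal E_{gen}|\le\epsilon$.*

*Proof.* Split the sample into blocks of size $Mp_0$, completing the last block with fresh inputs. Apply Theorem 1 to each block with $p_0$ in place of $n$, and Lemma 2 with the same normalization. Their thresholds $\delta(m)$ then do not depend on $\phi_0$. Neither does the bound $m_0$ of Lemma 4.

Decompose a network as in C.3. For $Q_l=B_l'U$ on one block we have $\|Q_l\|_F\le C\sqrt M$, with $C$ independent of $m$ and $M$. By Theorem 1 and (12), the block average of $\|B'^T(z(x_i;W)-z_i^0)\|$ is at most $C/\sqrt M$.

Fix $M\ge\epsilon^{-2}$ and let $n\ge Mp_0$. Both errors of the network are then within $C\epsilon$ of those of the predictor $\mathcal N_A(B'^Tz^0)$.

The parameters of these predictors have a net of size $e^{C(m_0,\epsilon)p_0}$ that approximates both errors within $\epsilon$. Given $W^0$, the variables $\ell(\mathcal N_A(B'^Tz_i^0),y_i)-\ell(0,y_i)$ are i.i.d. and $C(m_0)$-sub-Gaussian. For large $n/p_0$, a union bound over the net proves the claim, after rescaling $\epsilon$. $\square$

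### E.2 Proof of Part 1

We may assume $\epsilon<\mathcal E_{lin}-\mathcal E_{net}$. Take a finite network with risk at most $\mathcal E_{net}+\epsilon/4$. Embed it by overwriting finitely many rows of each $W_l^0$ and supporting $\theta$ on its neurons. W.h.p. the result has $R\le C_1$, with $C_1$ independent of $n$ and $\phi_0$.

Let $\varrho\le\epsilon/(4C_1)$. Minimizers have $R\le(\mathbb E\ell(0,y)+1)/\varrho$, so Lemma 6 applies with accuracy $\epsilon/4$. Comparison with the embedded network gives $\mathcal E_{gen}\le\mathcal E_{net}+\epsilon$.

This is below $\mathcal E_{lin}$ by a fixed amount. No configuration of the $0$-surrogate is below $\mathcal E_{lin}$, so part 3 of Theorem 2 gives $\mathfrak c\ge\delta$.

### E.3 Proof of Part 2

Here $\mathcal E_{lin}=\mathbb E\ell(0,y)$. We first show that w.h.p., uniformly over $R\le1$,

$$\mathcal E_{gen}\ge\mathcal E_{lin}-C_2R^{3/2}-o(1),\tag{17}$$

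with $C_2$ independent of $\phi_0$.

By convexity, $\mathcal E_{gen}\ge\mathcal E_{lin}+\mathbb E[\psi(s)f(x)]$, where $\psi(s)=\mathbb E[\ell'(0,y)\mid s]$. We have $|\psi|\le1$, $\mathbb E[s\psi(s)]=0$ and $\mathbb Ef=0$. Only Hermite degrees at least two in $s$ contribute, so

$$|\mathbb E[\psi f]|\le\|\partial_s^2f\|_{L^2},$$

where $\partial_s$ is the derivative along $\theta_*$. The chain rule gives

$$|\partial_s^2f|\le C\|\theta\|\sum_l\|\partial_sh^{(l)}\|_4^2.$$

At initialization, $\partial_sh^{(l)}$ is $W_l^0$ applied to an independent vector of bounded norm. Hence $\mathbb E_x\|\partial_sh^{(l)}\|_4^4\to0$ in probability. Passing to $W^0+\Delta$ changes $\partial_sh^{(l)}$ in Euclidean norm by at most

$$C\Big(\|\Delta\|_F+\sum_j\|\Delta_jx^{(j-1)}(W^0)\|\Big).$$

By Lemma 1(1), this has $L^4$ norm at most $C\|\Delta\|_F$. So $\|\partial_s^2f\|_{L^2}\le C\|\theta\|(\|\Delta\|_F^2+o(1))$, which proves (17).

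Take an embedded network with $\mathcal E_{gen}\le\mathcal E_{lin}-2b_0$, $b_0>0$, and $R\le C_1$. Let $\varrho_1=b_0/(2C_1)$, and choose $0<R_1\le1$ with $C_2\sqrt{R_1}\le\varrho_1/2$.

For $\varrho\ge\varrho_1$, all minimizers have uniformly bounded $R$. Apply Lemma 6 with a small accuracy $\epsilon'$. Comparison with $\theta=0$, $\Delta=0$ gives

$$\mathcal E_{gen}+\varrho R\le\mathcal E_{lin}+2\epsilon'$$

for every minimizer. Two cases are possible.

- If $R\le R_1$, then (17) gives $\varrho_1R/2\le3\epsilon'$, and hence $|\mathcal E_{gen}-\mathcal E_{lin}|\le4\epsilon'$.
- If $R>R_1$, then $\mathcal E_{gen}\le\mathcal E_{lin}-\varrho_1R_1+2\epsilon'$.

For $\varrho\le2\varrho_1$, comparison with the embedded network excludes the first case. For $\varrho\ge\varrho_2:=(\mathcal E_{lin}+1)/R_1$, the second case is impossible. The value of $R$ at minimizers is nonincreasing in $\varrho$, so a single threshold $\varrho_c\in[2\varrho_1,\varrho_2]$ separates the two cases. Taking $b=\varrho_1R_1/2$ and $\epsilon'$ small completes the proof. $\square$
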